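# Newton-Secant-Type Method for Composite Nondifferentiable Generalized Equations: Local Convergence and a Characterization of Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Robinson's method solves an inclusion by taking the shortest step that solves its linearization. Its Newton-secant extensions to $f(x)+f_1(x)\in C$ work in reflexive Banach spaces when the nonsmoothness is small. We remove the smallness condition for operators $f+f_1=h\circ g$, where $g$ maps a Banach space into $\mathbb R^k$ and has a Lipschitz derivative, $h$ is locally Lipschitz and subanalytic, and $C\subset\mathbb R^m$ is closed and subanalytic. We assume Robinson's condition for the generalized Jacobians. We also assume that $g$ is transversal to a stratification determined by $h$ and $C$, which is automatic if $g'$ is onto.

In every Hilbert space the undamped method then converges locally in norm. It may use generalized Jacobians, or divided differences over a sufficiently small fixed fraction of the previous step. The map $g$ need not be analytic, and solutions need not be isolated. Conversely, in every Banach space of dimension at least three that is not a Hilbert space, the method can diverge for a single piecewise linear equation satisfying the same conditions. For sufficiently smooth $g$ on a Euclidean space, transversality holds after almost every constant perturbation. It cannot be omitted.

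2020 Mathematics Subject Classification: 49J53, 65J15, 46C15, 32B20.

Keywords: Generalized equation; Newton-secant method; Least-norm step; Subanalytic set; Characterization of Hilbert space.

## 1. Introduction

Let $B_1$ be a real Banach space and $B_2=\mathbb R^m$. We study the iterative solution of

$$f(x)+f_1(x)+G(x)\ni0, \tag{1.1}$$

where $f:B_1\to B_2$ is differentiable, $f_1$ need not be, and $G$ is set-valued. The basic case is $G\equiv-C$ for a closed set $C$. With $F=f+f_1$, it reads

$$F(x)\in C. \tag{1.2}$$

The Newton-secant-type method for (1.2) is

$$x_{n+1}\in\operatorname{argmin}\{\|x-x_n\|:\ F(x_n)+A_n(x-x_n)\in C\}, \tag{1.3}$$

where the linear operator $A_n$ is formed from $x_{n-1}$ and $x_n$.

For smooth $F$ and $A_n=F'(x_n)$, this is Robinson's method [21]. Piétrus [17], Piétrus and Jean-Alexis [18], and Argyros, John and Jayaraman [1] extended it to nondifferentiable terms by means of majorizing sequences. In these results $f_1$, or the variation of its divided differences, must be small. The geometry of the norm matters only for the existence of a shortest step.

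Semismooth Newton theory [20, 7] needs no smallness, and Lipschitz subanalytic maps are semismooth [3]. However, semismoothness compares an iterate with one fixed solution, while (1.3) can travel along a continuum of solutions. The analyses of Charisopoulos and Davis [5] and of Pinta [19] therefore assume semismoothness uniformly along the solution set. Roubal's semilocal theorem [23] assumes a contraction of the residual. Example 5.3 shows that (1.3) need not contract at all, even on a regular semialgebraic problem.

We consider operators of the form

$$F=h\circ g, \tag{1.4}$$

where $g:B_1\to\mathbb R^k$ has a Lipschitz derivative and $h$ is locally Lipschitz and subanalytic. Thus $h$ may be built from analytic functions, maxima, absolute values, Euclidean norms and eigenvalues of symmetric matrices. A sum $f+h_1\circ g_1$ has this form with $g=(f,g_1)$.

The set $C$ is subanalytic and may be nonconvex. Hence (1.2) also covers (1.1) with $G(x)=\Gamma(\Lambda x)$, where $\Lambda$ is bounded, linear and of finite rank and $\Gamma$ has a closed subanalytic graph: write $(\Lambda x,-F(x))\in\operatorname{gph}\Gamma$.

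Under Robinson's condition and a transversality condition on $g$, we prove two theorems.

- In a Hilbert space, (1.3) converges locally, however large the nonsmooth term is (Theorem 4.1).
- No other Banach space of dimension at least three has this property (Theorem 4.2).

The convergence proof replaces the majorizing sequence by a Lyapunov function. A Newton step of length $\sigma$ lowers it by about $\frac12\sigma^2\log(1/\sigma)$. The logarithm absorbs all second-order errors, which allows both secant approximations and a nonanalytic $g$.

Several ideas are borrowed. Lifting tangent vectors by a preparation theorem comes from the theory of Lipschitz stratifications [16], which was applied to subgradient methods in [13, 6]. Kirchheim, Kopecká and Müller [12] controlled products of linear projections by using Whitney extension to make a gradient tangent to given subspaces. The converse rests on Kakutani's theorem [11] and is in the spirit of Stiles' work on products of nearest-point maps [24].

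## 2. Mathematical Background

Open and closed balls are $U(x,r)$ and $U[x,r]$. We write $|\cdot|$ for Euclidean norms, $\partial h$ for Clarke's generalized Jacobian and $N_C$ for the limiting normal cone [22]. Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le Kb$, with $K$ independent of the points, vectors and scales involved. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The letter $c$ denotes small positive constants.

*Tame* means globally subanalytic. Semialgebraic sets and compact subanalytic sets are tame. We use the following standard facts; see [9], and [4] for (T3).

**(T1)** A tame set has a finite partition into tame analytic manifolds, compatible with given tame subsets, on which given tame functions are analytic and of constant sign. The frontier of a nonempty tame set has smaller dimension than the set.

**(T2)** A bounded tame set of dimension $j$ is a disjoint union of a set of smaller dimension and finitely many *sheets*. A sheet is the graph of a tame analytic map with bounded derivative over an open subset of a coordinate $j$-plane. For $j=0$ it is a point.

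**(T3)** If $h$ is Lipschitz and tame, the partition in (T1) can be chosen so that $Jv$ is the derivative of $h$ along $v$, for all $J\in\partial h(z)$ and all $v$ tangent at $z$ to its manifold. If $C$ is closed and tame, it can be chosen so that $N_C(y)$ is orthogonal to the manifold through $y$.

We also need the preparation theorem of Parusiński [16] and Lion and Rolin [15], in the form [8, Theorem 2.4].

**Theorem 2.1.** *Let $\mathcal F$ be a finite family of tame functions on a tame set $Y\subset\mathbb R^p\times\mathbb R$. Then $Y$ has a finite partition into thin and fat cylinders, compatible with given tame subsets.*

*A thin cylinder is a graph $t=t_0(z)$ over a tame base, on which each $\varphi\in\mathcal F$ equals some $a(z)$. A fat cylinder is the region between two such graphs, possibly infinite, and on it each $\varphi\in\mathcal F$ has the form*

$$a(z)|t-t_0(z)|^{q}\,V\big(a_1(z)|t-t_0(z)|^{q_1},\dots,a_l(z)|t-t_0(z)|^{q_l}\big). \tag{2.1}$$

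*The functions $t_0,a,a_i$ are tame and analytic, and the exponents are rational. In (2.1), $t_0$ is common to all $\varphi$ and its graph misses the cylinder. The argument of $V$ is bounded, and $V$ is analytic and nowhere zero on the closure of its range.*

Three facts about a Hilbert space $X$ will be used.

**(W)** Let $S\subset X$, and let $\nu:S\to X$ satisfy $\|\nu(x)-\nu(y)\|\le K\|x-y\|$ and $|\langle\nu(x),y-x\rangle|\le K\|x-y\|^2$ on $S$. Then some $\chi:X\to\mathbb R$ with $O(K)$-Lipschitz gradient has $\chi=0$ and $\nabla\chi=\nu$ on $S$ [25, 2].

**(R)** A bounded Lipschitz function $w$ on $X$ has approximations $w_r$, $0<r\le1$, with $|w_r-w|\lesssim r$, $\|\nabla w_r\|\lesssim1$ and $\operatorname{Lip}\nabla w_r\lesssim1/r$ [14].

**(E)** Let $d\ge0$ be continuous on $U[x,R]$, with $R>2d(x)/c$. Suppose that wherever $d>0$, it decreases at rate at least $c$ in some unit direction. Then $d$ has a zero within $2d(x)/c$ of $x$. This follows from Ekeland's principle.

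**Definition 2.2.** A *gauge* $E$ on a tame set consists of a finite partition into tame analytic manifolds, called *pieces*, and a finite family $\mathcal F$ of tame functions that are analytic and of constant sign on each piece. For $\lambda\in\mathbb R$ and $v$ tangent at $z$ to its piece, put

$$E_z(v,\lambda)=|\lambda|+\sum_{\varphi\in\mathcal F,\ \varphi(z)\ne0}\left|\frac{D\varphi(z)v}{\varphi(z)}+\lambda\log|\varphi(z)|\right|.$$

For other $v$, put $E_z(v,\lambda)=\infty$.

The function $E_z$ is subadditive. It does not decrease when the partition is refined or functions are added. If $w$ is a vector of functions from $\mathcal F$, $\rho>0$ and $|w(z)|\le\rho$, then

$$Dw(z)v=\lambda\log(1/\rho)\,w(z)+O\big(\rho E_z(v,\lambda)\big), \tag{2.2}$$

because $t\log(\rho/t)\le\rho$ for $0<t\le\rho$. In particular, a bounded member of $\mathcal F$ has derivative $O(E_z(v,\lambda))$ along $v$.

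**Lemma 2.3.** *Let $E$ be a gauge on $Y\subset\mathbb R^p\times\mathbb R^{p'}$, and let the tame set $Z\subset\mathbb R^p$ contain the projection of $Y$. There is a gauge $E'$ on $Z$ such that, whenever $(z,t)\in Y$ and $E'_z(v,\lambda)<\infty$, some $w\in\mathbb R^{p'}$ satisfies*

$$E_{(z,t)}((v,w),\lambda)\lesssim E'_z(v,\lambda).$$

**Proof.** By induction we may take $p'=1$. Apply Theorem 2.1 compatibly with the pieces of $E$. Let $E'$ be compatible with all the bases and contain all the functions $t_0,a,a_i$, extended by zero.

On a thin cylinder, $w=Dt_0(z)v$ works. On a fat cylinder, take

$$w=Dt_0(z)v-\lambda(t-t_0(z))\log|t-t_0(z)|.$$

In both cases $(v,w)$ is tangent to the part of the cylinder above the piece of $z$, and hence to the piece of $(z,t)$.

In the fat case, write $e(\varphi)=D\varphi(v,w)/\varphi+\lambda\log|\varphi|$. Then

$$e(\varphi\psi)=e(\varphi)+e(\psi),\qquad e(|\varphi|^q)=qe(\varphi),\qquad e(t-t_0)=0.$$

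Each nonzero argument $\varphi_i$ of $V$ therefore has $e(\varphi_i)=e(a_i)=O(E')$. Being bounded, it has derivative $O(E')$. So $e$ is $O(E')$ on each of the three factors in (2.1). ∎

**Lemma 2.4.** *Let $E$ be a gauge on a closed ball $Q\subset\mathbb R^k$. There are compact tame sets $\emptyset=Z_0\subset Z_1\subset\dots\subset Z_\ell=Q$ and gauges $E^a$ on $Z_a$, with $E^\ell=E$ and $E^{a-1}\ge E^a$ on $Z_{a-1}$, such that each **stratum** $M_a=Z_a\setminus Z_{a-1}$ is a sheet.*

*Write $M_a$ as the graph of $\gamma$, and put $\delta_a=\min\{1,\operatorname{dist}(\cdot,Z_{a-1})\}$. The following hold at each $z=(u,\gamma(u))\in M_a$.*

*(a) The map $\gamma$ is defined on $U(u,c\delta_a(z))$, and $|D^2\gamma|\lesssim1/\delta_a(z)$ there.*

*(b) Near $z$, the stratum lies in one piece of $E^a$. Also $E^a_z(v,0)\lesssim|v|/\delta_a(z)$ for $v\in T_zM_a$.*

*(c) If $y\in Z_{a-1}$ and $e=E_y^{a-1}(v,\lambda)<\infty$, some $w=(w_1,D\gamma(u)w_1)\in T_zM_a$ satisfies*

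$$E_z^a(w,\lambda)\lesssim e,\qquad |D^2\gamma(u)[w_1,\cdot]|\lesssim e,$$

$$w=v+\lambda(z-y)\log(1/|z-y|)+O(e|z-y|).$$

*(d) If $a'\ge a$ and $p$ is normal to $M_{a'}$ at $z'$, the projection of $p$ onto $T_zM_a$ has norm $O(|p||z'-z|/\delta_a(z))$.*

**Proof.** We work downward from $Q$. Let $Z$ be the current set and $j$ its dimension. Choose a sheet $S$ of $Z$ as in (T2). If $j=0$, put $M=S$; then (a) and (b) are trivial.

Otherwise, let $S$ be the graph of $\gamma$ over $O_0$. Consider the points of $S$ lying in the closure of $Z\setminus S$ or in the closures of two pieces. By (T1), their projections lie in a closed tame set $\Delta\subset\mathbb R^j$ of dimension less than $j$.

Apply Theorem 2.1 to the entries of $D\gamma$ and to the functions of the current gauge, regarded as functions of $u$. Do this with each coordinate in the role of $t$. Add to $\Delta$ the closures of all thin cylinders and of all graphs of $t_0$. Formula (2.1) gives $|\partial_t\varphi|\lesssim|\varphi|/|t-t_0|$. Thus all these functions satisfy

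$$|\nabla\varphi(u)|\lesssim|\varphi(u)|/\operatorname{dist}(u,\Delta)\quad\text{on }O_1=O_0\setminus\Delta. \tag{2.3}$$

Let $M$ be the graph over $O_1$. It is open in $Z$, so $Z'=Z\setminus M$ is compact. Let $u^*$ be a nearest point to $u$ outside $O_1$. The map $\gamma$ is Lipschitz on $[u,u^*)$, and its graph over this segment ends in $Z'$. Hence $\operatorname{dist}(z,Z')\lesssim|u-u^*|$. Together with (2.3), this gives (a) and (b).

In either case, give $(Z\setminus M)\times M$ a gauge containing the coordinates of $z-y$, the entries of $D\gamma(u)$ and the current gauge functions of $z$. Lemma 2.3 supplies a gauge on $Z\setminus M$, which we enlarge to dominate the current one. Then (2.2) gives (c). One $j$-dimensional sheet has been removed, up to a set of smaller dimension, so the process terminates.

For $a'=a$, assertion (d) follows from (a). For $a'>a$, take a unit vector $v\in T_zM_a$. By (b), $E_z^{a'-1}(v,0)\lesssim1/\delta_a(z)$. By (c), $v$ is within $O(|z'-z|/\delta_a(z))$ of $T_{z'}M_{a'}$. ∎

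The next lemma attaches a gauge to the problem.

**Lemma 2.5.** *Let $h:\mathbb R^k\to\mathbb R^m$ be locally Lipschitz and subanalytic, let $C\subset\mathbb R^m$ be closed and subanalytic, and let $Q\subset\mathbb R^k$ be a closed ball. There is a gauge $E$ on $Q$ such that*

$$\big|\big\langle\mu,\ Jv+\lambda\log(1/\rho)\,[\,y-h(z)-J(\zeta-z)\,]\big\rangle\big|\lesssim\rho\,|\mu|\,E_\zeta(v,\lambda) \tag{2.4}$$

*whenever $\zeta,z\in Q$, $y\in C$, $J\in\partial h(z)$, $\mu\in N_C(y)$, $0<\rho\le1$, $|z-\zeta|\le\rho$, $|y-h(z)|\le\rho$ and $E_\zeta(v,\lambda)<\infty$.*

**Proof.** Consider the tame set of triples $(\zeta,z,y)\in Q\times Q\times C$ with $|y-h(z)|\le1$. Give it a gauge that is compatible with both partitions in (T3) and contains the coordinates of $z-\zeta$ and $y-h(z)$. Take $E$ from Lemma 2.3, and lift $v$ to $(v,\dot z,\dot y)$. By (T3) and (2.2), up to errors $O(\rho E_\zeta(v,\lambda))$,

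$$\dot z-v=\lambda\log(1/\rho)(z-\zeta),\qquad \dot y-J\dot z=\lambda\log(1/\rho)(y-h(z)).$$

Eliminate $\dot z$ and use $\langle\mu,\dot y\rangle=0$. ∎

For each $Q$ we fix this gauge and the strata given for it by Lemma 2.4. We call them the *strata of $(h,C)$ in $Q$*. They do not depend on $g$ or on $B_1$.

## 3. Algorithm

Fix $\theta,\beta\ge0$ and write $\sigma_n=\|x_{n+1}-x_n\|$.

**Algorithm.** Choose $x_{-1},x_0\in B_1$. For $n=0,1,\dots$, do the following.

**Step 1.** Choose a matrix $\bar J_n$ and a linear operator $A_n:B_1\to\mathbb R^m$ with

$$\bar J_n\in\operatorname{conv}\bigcup_{|z-g(x_n)|\le\theta\sigma_{n-1}}\partial h(z),\qquad \|A_n-\bar J_ng'(x_n)\|\le\beta\sigma_{n-1}. \tag{3.1}$$

**Step 2.** Let $x_{n+1}$ be any solution of (1.3). If there is none, stop with failure.

**Remark 3.1.** The choice $\theta=\beta=0$ is Newton's method. The parameter $\beta$ allows $g'(x_n)$ to be replaced by any divided difference of $g$ at $x_{n-1},x_n$ with error $O(\sigma_{n-1})$.

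The parameter $\theta$ allows divided differences of the whole nondifferentiable operator. As in the secant-like family of [10], put $y_n=x_n+\theta'(x_{n-1}-x_n)$ with $0\le\theta'\le1$. Let $x(t)=x_n+t(y_n-x_n)$, choose a measurable $J(t)\in\partial h(g(x(t)))$, and set

$$A_n=\int_0^1J(t)g'(x(t))\,dt.$$

By (T3), $A_n(y_n-x_n)=F(y_n)-F(x_n)$. Condition (3.1) holds with $\theta=\theta'\operatorname{Lip}g$ and a suitable $\beta$.

**Remark 3.2.** In a Hilbert space, the step in (1.3) may be sought in the finite-dimensional range of $A_n^*$. Thus a feasible subproblem has a solution.

## 4. Convergence

Let $\bar x$ solve (1.2), with $F$ as in (1.4), and put $\bar z=g(\bar x)$. We use the following conditions.

**(H₁)** The map $g$ has a Lipschitz derivative near $\bar x$. The map $h$ is locally Lipschitz and subanalytic, with Lipschitz constant $L$ near $\bar z$. The set $C$ is closed and subanalytic.

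**(H₂)** There is $\kappa>0$ such that $|\mu|\le\kappa\|g'(\bar x)^*J^T\mu\|$ for all $J\in\partial h(\bar z)$ and $\mu\in N_C(F(\bar x))$.

**(H₃)** For some closed ball $Q$ with $\bar z$ in its interior, the stratum $M_{a_0}$ of $(h,C)$ through $\bar z$ satisfies

$$g'(\bar x)B_1+T_{\bar z}M_{a_0}=\mathbb R^k.$$

**(H₄)** $4\kappa L\theta<1$.

For convex $C$, (H₂) is Robinson's condition for each operator $Jg'(\bar x)$. Condition (H₃) holds whenever $g'(\bar x)$ is onto. Condition (H₄) restricts the placement of the secant nodes, not the size of $f_1$. There is no restriction on $\beta$.

**Theorem 4.1.** *Let $B_1$ be a Hilbert space and assume (H₁)–(H₄). There are $r_*,K>0$ with the following property. If*

$$r=\max\{\|x_{-1}-\bar x\|,\|x_0-\bar x\|\}\le r_*,$$

*then the Algorithm never fails. Every sequence it generates stays in $U[\bar x,2r]$ and converges in norm to a solution of (1.2). Moreover,*

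$$\sum_{n\ge0}\Big(\|x_{n+1}-x_n\|^2+\operatorname{dist}(F(x_n),C)^2\Big)\le Kr^2. \tag{4.1}$$

**Theorem 4.2.** *Let $B_1$ have dimension at least three, and suppose its norm does not come from an inner product. There is a piecewise linear equation $F(x)=0$, with $m=1$, that satisfies (H₁)–(H₃) at $\bar x=0$ and for which the Algorithm with $\theta=\beta=0$ generates unbounded sequences from points arbitrarily close to $0$. If $B_1$ is strictly convex, these are the only sequences generated from those points.*

Thus, in dimension at least three, the conclusion of Theorem 4.1 holds for all problems satisfying (H₁)–(H₄) if and only if $B_1$ is a Hilbert space.

Three lemmas prepare the proof of Theorem 4.1. Assume its hypotheses, and translate so that $\bar x=0$. By Lemma 2.4(d), unit normals to strata near $\bar z$ are almost orthogonal to $T_{\bar z}M_{a_0}$. Hence (H₃) gives

$$\|g'(x)^*p\|\ge c|p| \tag{4.2}$$

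for all $x$ near $0$ and all $p$ normal to a stratum at a point near $\bar z$.

Near $0$, put $\mathcal Z_a=g^{-1}(Z_a)$ and $\mathcal M_a=g^{-1}(M_a)$. Only indices $a\ge a_0$ occur. By (4.2), $\mathcal M_a$ is a $C^1$ manifold with normal space $g'(x)^*(T_{g(x)}M_a)^\perp$ at $x$. We call the vectors of this space *normal at $x$*.

**Lemma 4.3.** *Let $a>a_0$, let $x\in\mathcal M_a$ be near $0$, and put $\delta=\delta_a(g(x))$. There is $y\in\mathcal Z_{a-1}$ such that $\|x-y\|\asymp|g(x)-g(y)|\asymp\delta$ and $x-y$ is within $\delta^2$ of a vector normal at $y$.*

**Proof.** Since $\bar z\in Z_{a-1}$, we have $\delta\lesssim\|x\|$. If $z'$ is a nearest point of $Z_{a-1}$ to $g(x')$, then $g(x')-z'$ is normal to the stratum of $z'$. So (4.2) allows us to apply (E) to $\operatorname{dist}(g(\cdot),Z_{a-1})$. This gives a point of $\mathcal Z_{a-1}$ within $O(\delta)$ of $x$.

Ekeland's principle now gives $y\in\mathcal Z_{a-1}$, no farther from $x$, that locally minimizes $\frac12\|x-\cdot\|^2+\delta^2\|\cdot-y\|$ on $\mathcal Z_{a-1}$. The tangential part of $x-y$ at $y$ therefore has norm at most $\delta^2$. Finally, $\delta\le|g(x)-g(y)|\lesssim\|x-y\|$. ∎

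Put $\omega(t)=\frac12t^2\log(1/t)$ and $\omega(0)=0$.

**Lemma 4.4.** *Near $0$ there are a $C^1$ function $\Psi^0$ with bounded gradient and self-adjoint operators $H(y,t)$, for small $t>0$, such that $\|H(y,t)\|\lesssim\log(1/t)$ and*

$$\Psi^0(x)=\omega(\|x\|)+O(\|x\|^2), \tag{4.3}$$

$$\nabla\Psi^0(y+e)-\nabla\Psi^0(y)=H(y,\|e\|)e+O(\|e\|), \tag{4.4}$$

$$H(y,t)\nu=\log(1/t)\,\nu+O(\|\nu\|)\quad\text{for }\nu\text{ normal at }y. \tag{4.5}$$

**Proof.** *Construction.* Put $W(x)=g'(x)g'(x)^*$. Let $P$ be the orthogonal projection onto the normal space of a stratum near $\bar z$. By (4.2), the spectrum of $PW(x)P+I-P$ lies in a fixed compact interval of $(0,\infty)$.

Choose a smooth, compactly supported self-map $\iota$ of the symmetric matrices that equals inversion on matrices with spectrum in this interval. Put $S(P,W)=P\,\iota(PWP+I-P)\,P$. For $P$ as above,

$$S(P,W(x))\,W(x)P=P. \tag{4.6}$$

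In this proof $r$ ranges over the numbers $2^{-i}\le r_0$, where $r_0$ is small and fixed. For $z$ near $\bar z$, let $a$ be the least index with $\operatorname{dist}(z,Z_a)\le2r$. Choose a nearest point $\pi\in Z_a$, measurably in $z$. Then $\pi\in M_a$. With $P$ the normal projection at $\pi$, define

$$q_r(z,W)=\tfrac12\langle S(P,W)(z-\pi),z-\pi\rangle.$$

Let $\psi_r$ be the convolution of $q_r$ in $z$ with a standard mollifier of radius $r$. Then $|D_z^iD_W^j\psi_r|\lesssim r^{2-i}$ for $i+j\le3$.

Extend the entries of $W$ to bounded Lipschitz functions, and let $W_r$ be the symmetric matrix obtained from (R). Put $\tilde\varphi_r(x)=\psi_r(g(x),W_r(x))$ and

$$H_r(y)=g'(y)^*D_z^2\psi_r(g(y),W(y))\,g'(y).$$

We have $|\tilde\varphi_r|\lesssim r^2$, $\|\nabla\tilde\varphi_r\|\lesssim r$ and $\|H_r\|\lesssim1$. The part of $\nabla\tilde\varphi_r$ that comes from differentiating $W_r$ has Lipschitz constant $O(r)$. Taylor expansion of the other part gives, for $\|e\|\le r$,

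$$\nabla\tilde\varphi_r(y+e)-\nabla\tilde\varphi_r(y)=H_r(y)e+O(r\|e\|+\|e\|^2/r). \tag{4.7}$$

Let $\Theta$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. With $\Theta_r=\Theta(\|x\|^2/r^2)$, define

$$\varphi_r(x)=\tfrac12\Theta_r\|x\|^2+(1-\Theta_r)\tilde\varphi_r(x),\qquad \Psi^0=(\log2)\sum_r\varphi_r.$$

Then $|\varphi_r|\lesssim r^2$, $\|\nabla\varphi_r\|\lesssim r$ and $\operatorname{Lip}\nabla\varphi_r\lesssim1$. So $\Psi^0$ is $C^1$ with bounded gradient. Splitting the sum at $r=\|x\|$ gives (4.3).

*Proof of (4.4).* Define $H(y,t)=(\log2)\sum_{r\ge t}\hat H_r(y)$, where $\hat H_r(y)=I$ for $r\ge\|y\|$ and $\hat H_r(y)=H_r(y)$ otherwise. Let $t=\|e\|$.

The scales $r\le2t$ contribute $O(t)$ to both sides of (4.4). So do the boundedly many scales in $[\|y\|/3,2\|y\|]$. At every other scale, $\varphi_r$ equals $\frac12\|\cdot\|^2$ near both $y$ and $y+e$, or equals $\tilde\varphi_r$ near both. The errors in (4.7) sum to $O(t)$.

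*Proof of (4.5).* Let $z=g(y)\in M_{a'}$ and $\nu=g'(y)^*p$, with $p$ a unit normal at $z$. By (4.2), $\|\nu\|\asymp1$. Put $t_a=\min\{1,\operatorname{dist}(z,Z_a)\}$. The intervals $(t_a,t_{a-1}]$, $1\le a\le a'$, cover $(0,1]$. It suffices to prove

$$\|H_r(y)\nu-\nu\|\lesssim r/t_{a-1}\quad\text{for }t_a<r\le t_{a-1}, \tag{4.8}$$

since these errors have a bounded sum. We may assume that $r/t_{a-1}$ is below a small constant.

Let $z_a$ be a nearest point of $Z_a$ to $z$. It lies in $M_a$, and $\delta_a(z_a)\ge t_{a-1}/2$. Let $P_a$ be the normal projection there. For $z'\in U[z,r]$, the index in the definition of $q_r(z',\cdot)$ is $a$, and $|\pi-z_a|\le4r$. Lemma 2.4(a) gives

$$P-P_a=O(r/t_{a-1}),\qquad P_a(\pi-z_a)=O(r^2/t_{a-1}).$$

Consequently

$$q_r(z',W)=\tfrac12\langle S(P_a,W)(z'-z_a),z'-z_a\rangle+O(r^3/t_{a-1}).$$

After convolution, $D_z^2\psi_r(z,W)=S(P_a,W)+O(r/t_{a-1})$. Lemma 2.4(d) gives $p-P_ap=O(r/t_{a-1})$. Now (4.6) proves (4.8). ∎

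We next correct the gradient, one stratum at a time.

**Lemma 4.5.** *There is $R>0$ such that for each $\varepsilon\in(0,1]$ there is $K_\varepsilon$ with the following property. Let $(\lambda,\varphi)$ be either $(1,\Psi^0)$ or $(0,\|\cdot-p\|^2)$ with $\|p\|\le1$. There is a function $\chi$ on $U(0,R)$ with*

$$|\chi|\le\varepsilon,\qquad\chi(0)=0,\qquad\operatorname{Lip}\nabla\chi\le K_\varepsilon,$$

*such that $\Psi=\varphi+\chi$ satisfies*

$$\|\nabla\Psi(x)\|+E_{g(x)}\big(g'(x)\nabla\Psi(x),\lambda\big)\le K_\varepsilon\quad\text{on }U(0,R). \tag{4.9}$$

*If $\lambda=1$, then also $\nabla\chi(0)=0$.*

**Proof.** Start with $\chi=0$. For $a=a_0,\dots,\ell$, we arrange (4.9) on $\mathcal Z_a$ with $E^a$ in place of $E$. The ball is shrunk at each stage, independently of $\varepsilon$ and $p$. Implied constants may depend on $\varepsilon$, but not on $p$.

Suppose the earlier stages are complete, and put $\xi=\nabla\Psi$. This field is bounded and continuous, and

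$$\xi(y+e)-\xi(y)=\lambda H(y,\|e\|)e+O(\|e\|). \tag{4.10}$$

Let $x\in\mathcal M_a$. Write $z=g(x)=(u,\gamma(u))$ and $\delta=\delta_a(z)$.

*Step 1: the field is almost tangent.* We claim that some $w\in T_zM_a$ satisfies

$$|g'(x)\xi(x)-w|\lesssim\delta,\qquad E_z^a(w,\lambda)\lesssim1,\qquad|D^2\gamma(u)[w_1,\cdot]|\lesssim1. \tag{4.11}$$

If $a=a_0$, take $w=0$. Near $\bar z$, the number $\delta$ is bounded below, and $E^a_z(0,\lambda)$ is bounded because the stratum lies in one piece.

If $a>a_0$, take $y$ from Lemma 4.3. By (4.5) and (4.10),

$$\xi(x)=\xi(y)+\lambda\log(1/\delta)(x-y)+O(\delta).$$

Since $g'$ is Lipschitz, this implies

$$g'(x)\xi(x)=g'(y)\xi(y)+\lambda\log(1/\delta)(g(x)-g(y))+O(\delta).$$

The induction hypothesis and Lemma 2.4(c), with $v=g'(y)\xi(y)$, give (4.11).

*Step 2: its normal part is Lipschitz.* If $M_a$ is open, the normal part is zero and the stage ends with (4.12) below. Otherwise write $g=(g^{(1)},g^{(2)})$ in the coordinates of the sheet. On $U(x,c\delta)$, the manifold $\mathcal M_a$ is the zero set of $\Phi=g^{(2)}-\gamma\circ g^{(1)}$.

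The derivative $\Phi'=[-D\gamma,\ I]\,g'$ is bounded and $O(1/\delta)$-Lipschitz there. By (4.2), $\Phi'\Phi'^*$ is uniformly positive definite on $\mathcal M_a$. The normal part of $\xi$ is

$$\nu=\Phi'^*(\Phi'\Phi'^*)^{-1}b,\qquad b=\Phi'\xi.$$

By (4.11), $|b(x)|+\|\nu(x)\|\lesssim\delta$. Thus $g'(x)(\xi(x)-\nu(x))$ is tangent to $M_a$ and within $O(\delta)$ of $w$. Lemma 2.4(b) gives

$$E^a_z\big(g'(x)(\xi(x)-\nu(x)),\lambda\big)\lesssim1. \tag{4.12}$$

Now fix $x$, and let $x'=x+e\in\mathcal M_a$ tend to $x$. We have

$$b(x')-b(x)=\Phi'(x)(\xi(x')-\xi(x))+(\Phi'(x')-\Phi'(x))\xi(x').$$

The rows of $\Phi'(x)$ are normal at $x$, and $H$ is self-adjoint. By (4.5) and (4.10), the first term is

$$\lambda\log(1/\|e\|)\,\Phi'(x)e+O(\|e\|).$$

Its first summand is $o(\|e\|)$, because $\Phi'(x)e=O(\|e\|^2/\delta)$. The second term is

$$-D^2\gamma(u)\big[(g'(x)e)_1,\ (g'(x)\xi(x))_1\big]+O(\|e\|)+o(\|e\|).$$

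Its first summand is $O(\|e\|)$, by (4.11), Lemma 2.4(a) and the symmetry of $D^2\gamma$.

Hence $\limsup_{x'\to x}|b(x')-b(x)|/\|x'-x\|\lesssim1$, uniformly in $x$. The same holds for $\nu$, because $|b|\lesssim\delta$ and its coefficient is $O(1/\delta)$-Lipschitz.

If $x'\in\mathcal M_a$ and $\|x'-x\|\le c\delta$, the implicit function theorem for $\Phi$ joins $x$ to $x'$ in $\mathcal M_a$ by a path of length $O(\|x'-x\|)$. Using this path and the bound on $\Phi'(x)e$, we obtain

$$\|\nu(x')-\nu(x)\|\lesssim\|x'-x\|,\qquad|\langle\nu(x),x'-x\rangle|\lesssim\|x'-x\|^2. \tag{4.13}$$

*Step 3: correction.* Put $\nu=0$ on $\mathcal Z_{a-1}$. Then (4.13) holds for all pairs in $\mathcal Z_a$ near $0$. Indeed, every pair not yet covered has $\|x'-x\|\ge c\delta_a(g(x))$, and therefore $\|\nu(x)\|+\|\nu(x')\|\lesssim\|x'-x\|$.

By (W), there is $\chi_a$ with Lipschitz gradient such that $\chi_a=0$ and $\nabla\chi_a=-\nu$ on this set. Add

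$$(\varepsilon/\ell)\tanh(\ell\chi_a/\varepsilon)$$

to $\chi$. This function has the same values and gradients as $\chi_a$ on that set. It is bounded by $\varepsilon/\ell$, and its gradient is bounded and Lipschitz on our ball.

The field is unchanged on $\mathcal Z_{a-1}$, where $E^a\le E^{a-1}$. On $\mathcal M_a$ we have (4.12). This completes the stage. If $\lambda=1$, then $\xi(0)=0$ initially by (4.3), so $\nu(0)=0$ at every stage. ∎

**Proof of Theorem 4.1.** *The subproblem.* Choose $\kappa'>\kappa$ with $q=2\kappa'L\theta<1/2$. Let $x_{n-1},x_n$ be near $0$. Then $A_n$ is near the compact set $\partial h(\bar z)g'(0)$. By (H₂) and closedness of the graph of $N_C$,

$$|\mu|\le\kappa'\|A_n^*\mu\|\quad\text{for }\mu\in N_C(y)\text{ and }y\text{ near }F(0).$$

So (E) applies to $s\mapsto\operatorname{dist}(F(x_n)+A_ns,C)$. With Remark 3.2, it shows that (1.3) is solvable and $\sigma_n\lesssim\|x_n\|$.

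Put $s=x_{n+1}-x_n$ and $y=F(x_n)+A_ns$. The multiplier rule [22, Theorems 6.12 and 6.14] gives

$$s=-A_n^*\mu,\qquad\mu\in N_C(y),\qquad|\mu|\le\kappa'\sigma_n. \tag{4.14}$$

*The one-step estimate.* We show that every $\Psi$ from Lemma 4.5 satisfies

$$\Psi(x_{n+1})-\Psi(x_n)\le\lambda\big[-(1-q)\omega(\sigma_n)+q\,\omega(\sigma_{n-1})\big]+K'_\varepsilon(\sigma_n^2+\sigma_{n-1}^2) \tag{4.15}$$

for $x_{n-1},x_n$ in a neighborhood of $0$ that does not depend on $\varepsilon$. We may assume $s\ne0$.

Put $z=g(x_n)$. Write $\bar J_n=\sum_i\alpha_iJ_i$ as a convex combination, with $J_i\in\partial h(z_i)$ and $|z_i-z|\le\theta\sigma_{n-1}$. For $0\le\tau\le1$, put

$$x^\tau=x_n+\tau s,\qquad\zeta=g(x^\tau),\qquad v=g'(x^\tau)\nabla\Psi(x^\tau).$$

Let $\rho=K_0(\sigma_n+\sigma_{n-1})$, where the constant $K_0\ge1$ is large enough that $|z_i-\zeta|\le\rho$ and $|y-h(z_i)|\le\rho$. Near $0$ we have $\rho\le1$ and $\zeta,z_i\in Q$.

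By (3.1), $A_n=\bar J_ng'(x^\tau)+O(\rho)$. Using (4.14), (4.9) and then (2.4), we get

$$\begin{aligned}
\langle\nabla\Psi(x^\tau),s\rangle&=-\langle\mu,\bar J_nv\rangle+O(\rho^2)\\
&=\lambda\log(1/\rho)\sum_i\alpha_i\langle\mu,\,y-h(z_i)-J_i(\zeta-z_i)\rangle+O(\rho^2).
\end{aligned}$$

Moreover,

$$y-h(z)=A_ns,\qquad\bar J_n(\zeta-z)=\tau A_ns+O(\rho^2),$$

$$|h(z)-h(z_i)-J_i(z-z_i)|\le2L\theta\sigma_{n-1},\qquad\langle\mu,A_ns\rangle=-\sigma_n^2.$$

It follows that

$$\langle\nabla\Psi(x^\tau),s\rangle\le\lambda\log(1/\rho)\big[-(1-\tau)\sigma_n^2+q\sigma_n\sigma_{n-1}\big]+O(\rho^2).$$

Integrate over $\tau$. Use $2\sigma_n\sigma_{n-1}\le\sigma_n^2+\sigma_{n-1}^2$, and the identity $\frac12t^2\log(1/\rho)=\omega(t)+O(\rho^2)$ for $0\le t\le\rho$. This proves (4.15).

*The iterates stay close.* Take $\lambda=\varepsilon=1$. By (4.3) and Lemma 4.5, $\Psi(x)=(1+o(1))\omega(\|x\|)$ as $x\to0$. Put

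$$V_n=\Psi(x_n)+\tfrac12\omega(\sigma_{n-1}).$$

Since $q<1/2$ and $t^2=o(\omega(t))$, estimate (4.15) gives, near $0$,

$$0\le V_{n+1}\le V_n-c\,\omega(\sigma_n). \tag{4.16}$$

The case $r=0$ is trivial. As $r\to0$, we have $\omega(2r)=(4+o(1))\omega(r)$ and $V_0\le(3+o(1))\omega(r)$.

Suppose $x_{-1},\dots,x_n\in U[0,2r]$. Then $x_{n+1}$ exists and has norm $O(r)$, and (4.16) gives $\Psi(x_{n+1})\le V_0$. For small $r$ this forces $\|x_{n+1}\|\le2r$. By induction, the sequence is well defined and stays in $U[0,2r]$.

Summing (4.16) gives $\sum_n\omega(\sigma_n)\lesssim\omega(r)$. Since $\sigma_n\le4r$, we get $\sum_n\sigma_n^2\lesssim r^2$. Also $\operatorname{dist}(F(x_n),C)\le\|A_n\|\sigma_n$. This proves (4.1).

*The iterates converge.* Fix $\varepsilon\in(0,1]$. For each $n$, apply Lemma 4.5 with $\lambda=0$ and $p=x_n$. Summing (4.15) gives

$$\sup_{j>n}\|x_j-x_n\|^2\le2\varepsilon+2K'_\varepsilon\sum_{i\ge n-1}\sigma_i^2,$$

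where $K'_\varepsilon$ does not depend on $n$. Let $n\to\infty$ and then $\varepsilon\to0$. The sequence is Cauchy, and by (4.1) its limit solves (1.2). ∎

**Proof of Theorem 4.2.** The parallelogram law fails in some three-dimensional subspace $X\subset B_1$.

For $x,y\in X$, write $x\to y$ if some $a\in B_1^*$ satisfies $\|a\|=1$, $a(y)=0$ and $|a(x)|=\|x-y\|$. In that case $y$ is a nearest point to $x$ in $\ker a$. The relation is invariant under scaling. By the Hahn–Banach theorem, it holds in two cases:

- $y$ is a nearest point to $x$ on a line through $0$;
- $y=Px$, where $Px=x-a(x)u$ with $a\in X^*$, $u\in X$ and $\|a\|=\|u\|=a(u)=1$.

*Step 1: the products of these projections $P$ are unbounded.* Suppose they are bounded. Let $\|x\|_0$ be the supremum of $\|Tx\|$ over all products $T$, including the identity. This is a norm on $X$ in which every $P$ is contractive.

Every plane in $X$ is the range of some $P$. Kakutani's theorem [11] states that a three-dimensional normed space is Euclidean if every plane is the range of a contractive linear projection. So $\|\cdot\|_0$ is Euclidean, and every $P$ is orthogonal for it.

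Thus every supporting functional of the original norm at $u\ne0$ vanishes on the Euclidean complement of $u$. The original norm then has derivative zero along every great circle of the Euclidean unit sphere. It is therefore a multiple of $\|\cdot\|_0$, a contradiction.

*Step 2: there is an expanding cycle.* Let $x\ne0$, and let $e\in X$ be a unit vector with $\|x/\|x\|-e\|\le1/4$. A nearest point $te$ to $x$ on $\mathbb Re$ satisfies $|t-\|x\||\le\|x\|/2$. Hence $x\to te$ with $t\ge\|x\|/2$.

The unit sphere of $X$ is compact and connected. So there is $N_0$ such that from any $x\ne0$ we can reach any prescribed ray while losing at most a factor $2^{N_0}$ in norm.

By Step 1, choose $x_0$ and a product $T$ with $\|Tx_0\|>2^{N_0}\|x_0\|$. Returning from $Tx_0$ to the ray of $x_0$ gives a chain of nonzero vectors

$$x_0\to x_1\to\dots\to x_N=\alpha x_0,\qquad\alpha>1. \tag{4.17}$$

Among all such chains choose a shortest one. Then $x_0,\dots,x_{N-1}$ lie on distinct rays. Otherwise the chain would split into two shorter cycles whose factors have product $\alpha$. Let $a_i$ be a functional witnessing $x_i\to x_{i+1}$.

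*Step 3: the cycle comes from a regular equation.* Choose a bounded linear surjection $g:B_1\to\mathbb R^k$ that is injective on $X$ and through which every $a_i$ factors, say $a_i=\tilde a_i\circ g$. Then $k\ge3$. Choose $d\in\mathbb R^k$ outside every $\ker\tilde a_i$ and every $\operatorname{span}\{g(x_i),g(x_j)\}$.

Use coordinates $(y,t)\in\mathbb R^{k-1}\times\mathbb R$ in which $d=(0,1)$. The components $y_i$ of $g(x_i)$, $0\le i<N$, are nonzero and lie on distinct rays. Moreover,

$$\tilde a_i(y,t)/\tilde a_i(d)=t+l_i(y)$$

with $l_i$ linear.

Enclose the $y_i$ in the interiors of polyhedral cones $\{y:\min_jl_{ij}(y)\ge0\}$ that meet pairwise only at $0$. Put $p_i=K\max\{0,\min_jl_{ij}\}$, with $K$ so large that $p_i(y_i)>|l_i(y_i)|$. Define

$$h(y,t)=t+\sum_i\max\{-p_i(y),\min\{l_i(y),p_i(y)\}\},\qquad C=\{0\}.$$

The function $h$ is piecewise linear and positively homogeneous. Every generalized gradient has last coordinate $1$, and $g$ is onto. So (H₁)–(H₃) hold at $0$.

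Near the ray of $x_i$, the function $F=h\circ g$ is a nonzero multiple of $a_i$. The linearized equation there is $a_i(x)=0$. Thus any positive multiple of (4.17), continued periodically with factor $\alpha$, is generated by the Algorithm. These sequences are unbounded and start arbitrarily close to $0$. In a strictly convex space the nearest points are unique. ∎

## 5. Specializations and Applications

**Application 5.1 (Arbitrary smooth data).** Let $B_1=\mathbb R^d$ with the Euclidean norm. Let $h$ and $C$ be as in (H₁), and let $g$ be any map of class $C^{\max\{d,2\}}$. Then, for almost every $b\in\mathbb R^k$, Theorem 4.1 applies at *every* solution of

$$h(g(x)+b)\in C$$

at which (H₂) and (H₄) hold.

To see this, take the countably many strata of $(h,C)$ in the balls $U[0,j]$, $j\ge1$. Open strata impose no condition. For any other stratum $M$, the map $g+b$ is transversal to $M$ exactly when $b$ is a regular value of $(x,z)\mapsto z-g(x)$ on $\mathbb R^d\times M$. This domain has dimension at most $d+k-1$, so Sard's theorem applies.

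**Application 5.2 (Terminal constraints in control).** Let $B_1=L^2(0,1;\mathbb R^p)$, and let $g(x)\in\mathbb R^k$ be the terminal state of a smooth control-affine system driven by the control $x$. This map is smooth near any control whose trajectory exists on $[0,1]$. Its derivative at $\bar x$ is onto exactly when the linearized system is controllable.

Under this assumption, Theorem 4.1 gives local convergence in $L^2$ for every Lipschitz subanalytic terminal constraint satisfying (H₂), provided $\theta$ satisfies (H₄). The dynamics need not be analytic.

**Example 5.3 (No majorizing sequence exists).** In the Euclidean plane take $C=\{0\}$ and

$$F(u,t)=u+|u+w(t)|-|u-w(t)|, \tag{5.1}$$

where $w(t)=t^q$ and $q\ge2$ is even. The first component of every generalized gradient lies in $[1,3]$. So (H₁)–(H₃) hold at $0$, with $g$ the identity. Take $\theta=\beta=0$.

Consider the region $0<t\le t_*$, $\frac32w(t)\le|u|\le3w(t)$. With $\eta=4w'(t)^2$, the iteration there is

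$$u^+=\frac{\eta u-2w(t)\operatorname{sign}u}{1+\eta},\qquad t^+=t-\frac{2w'(t)(|u|+2w(t))}{1+\eta}.$$

Hence $t-t^+\asymp t^{2q-1}$, and $|u^+|/w(t^+)\to2$ as $t\to0$. The region is therefore invariant for small $t_*$. Its orbits satisfy

$$\|x_n\|\asymp n^{-1/(2q-2)},\qquad\sigma_n\asymp|F(x_n)|\asymp n^{-q/(2q-2)}.$$

Thus $\sum_n\sigma_n=\infty$. No convergent sequence can majorize these iterates in the sense of [1, 17, 21], and the residual does not decrease linearly. Letting $q\to\infty$ shows that the series in (4.1) can diverge if its exponent $2$ is replaced by any fixed smaller one.

**Example 5.4 (Transversality is needed).** In (5.1) take $w(t)=e^{-1/t^2}\sin^2(1/t)$, with $w(0)=0$. Then $F=h\circ g$, where

$$g(u,t)=(u,w(t)),\qquad h(u,v)=u+\big|u+|v|\big|-\big|u-|v|\big|.$$

The map $g$ is $C^\infty$, the function $h$ is piecewise linear, and (H₁) and (H₂) hold at $0$. The positive local maxima of $w$ accumulate at $0$. At each such $t$, Newton's method cycles between $(2w(t),t)$ and $(-2w(t),t)$. Hence (H₃) cannot be removed from Theorem 4.1, and the exceptional set in Application 5.1 can be nonempty.

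**Remark 5.5.** Theorem 4.1 is local, its radius is not explicit, and it requires the finite-dimensional structure (1.4). It therefore does not contain the semilocal results of [1, 17, 18], which treat small nonsmooth terms without such structure. Theorems 4.1 and 4.2 show that, once smallness is dropped, the choice of norm determines whether the method converges for the whole class (H₁)–(H₄).
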